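# A Short Analysis of Turbo Decoding with Gaussian Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the result of Rusmevichientong and Van Roy on the turbo decoding algorithm (TDA) with Gaussian densities: the covariances converge to a limit that does not depend on the initialization, and the fixed point yields the exact posterior mean. Convergence follows from one inequality, which traps every trajectory by means of the increments of a single monotone sequence.

## 1 Introduction

When a signal is observed through two noisy channels, it can be easy to process either observation and hard to process both. The turbo decoding algorithm [1] treats the observations separately and exchanges marginal information between the two computations. Because this information circulates, it is not evident that the exchange settles, or that its outcome is accurate.

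Rusmevichientong and Van Roy [8] studied these questions for Gaussian densities. Their main result has two parts: the covariances converge to a common limit from every initialization (their Theorem 1), and the mean produced at the fixed point is exact (their Theorem 2). Most of the work lies in the first part. It starts from four properties of the covariance update, whose proof is described as nontrivial and is deferred to a full-length paper [9]. It then constructs a fixed point, proves uniqueness, and treats initial conditions case by case.

Later analyses use similar ingredients. J. Du et al. [3, 4] prove monotonicity, bounds, and strict scaling inequalities for Gaussian belief propagation. They deduce that there is a unique fixed point, and then enclose each trajectory between two monotone ones. Fletcher et al. [6, Theorem 5] study the same recursion up to a shift of variables and conclude by citing a general fixed-point theorem. Theorems of that kind include those of Yates [13] for monotone scalable maps and of Y. Du [5] for monotone concave maps; see also [7].

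In this paper, we prove convergence directly. We write the update of the inverse covariance as an infimum of affine functions, from which every property we need can be read off. One application of concavity then compares an arbitrary trajectory with the trajectory of zero. The proof needs no fixed point, uniqueness argument, strict scaling inequality, special metric, or division into cases. Beyond basic facts about Gaussians, it uses only the Cauchy–Schwarz inequality and the convergence of bounded monotone sequences.

Several ingredients are borrowed. The infimum is the classical variational form of a Schur complement [2, Appendix A.5.5], and the principle that monotonicity and concavity yield global convergence is that of [5]. For the mean, we replace the matrix computation of [8] by the reparameterization identity associated with Weiss and Freeman [12] and Wainwright et al. [10]; an equivalent cancellation of gradients appears in [6, Theorem 1]. We claim no novelty for that step. Our contribution is the convergence argument, which is what shortens the proof as a whole.

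Section 2 recalls the algorithm, and Section 3 proves both theorems. Section 4 discusses the convergence of the mean iterates, which is not part of either theorem.

## 2 A Statement of the Algorithm

Let $x\in\mathbb R^n$ have prior density $p_0$, and let the observations $y_1,y_2$ be independent given $x$. For $r=1,2$, write $p_r^*$ for the density of $x$ given $y_r$. If $\alpha$ denotes rescaling to unit integral, the posterior given both observations is

$$f=\alpha\left(\frac{p_1^*p_2^*}{p_0}\right).$$

Let $\pi g$ be the product of the $n$ one-dimensional marginals of a density $g$, and set

$$F_r g=\alpha\left(\frac{p_0}{g}\;\pi\alpha\left(\frac{p_r^*g}{p_0}\right)\right).$$

Starting from two product densities, the TDA iterates

$$q_1^{(k+1)}=F_1q_2^{(k)},\qquad q_2^{(k+1)}=F_2q_1^{(k)}.$$

Its output at step $k$ is $\alpha(q_1^{(k)}q_2^{(k)}/p_0)$.

## 3 The Gaussian Setting

Our assumptions are those of [8]. The variables $x,y_1,y_2$ are jointly Gaussian, with

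$$p_0\sim N(0,I),\qquad p_r^*\sim N(\mu_r,\Sigma_r),\qquad f\sim N(\mu,\Sigma),$$

and $\Sigma_1,\Sigma_2$ are positive definite. Since $I-\Sigma_r$ is the covariance of $E[x\mid y_r]$, the eigenvalues of $\Sigma_r$ lie in $(0,1]$. Hence

$$J_r\equiv\Sigma_r^{-1}-I$$

is positive semidefinite. It may be singular.

The *precision* of a Gaussian density is the inverse of its covariance. Precisions add when densities are multiplied and subtract when they are divided. The operator $\pi$ keeps the mean of a Gaussian and replaces its covariance $C$ by the diagonal part $\delta(C)$.

Let $\mathcal S$ be the set of diagonal matrices with positive diagonal entries, and $\mathcal G$ the set of Gaussian densities with covariance in $\mathcal S$. For diagonal matrices, inequalities, monotonicity, and concavity are understood entrywise. For any diagonal $D\ge0$, define a diagonal matrix $H_r(D)$ by

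$$H_r(D)_{ii}=1+\inf_{z\in\mathbb R^n,\ z_i=1}\Big(z^{\mathsf T}J_rz+\sum_{j\ne i}D_{jj}z_j^2\Big).\tag{1}$$

The expression in parentheses is nonnegative, so $H_r(D)\ge I$.

**Lemma 1** *If $g\in\mathcal G$ has precision $D$, then $F_rg$ lies in $\mathcal G$ and has precision $H_r(D)$.*

*Proof:* The density $\alpha(p_r^*g/p_0)$ is Gaussian with positive definite precision $M=J_r+D$. Let $e_i$ be the $i$th unit vector. If $z_i=1$, the Cauchy–Schwarz inequality gives

$$1=(e_i^{\mathsf T}z)^2\le (M^{-1})_{ii}\;z^{\mathsf T}Mz,$$

with equality at $z=M^{-1}e_i/(M^{-1})_{ii}$. So the $i$th marginal has precision $1/(M^{-1})_{ii}=\min_{z_i=1}z^{\mathsf T}Mz$. Division by $g$ removes the term $D_{ii}z_i^2=D_{ii}$, and multiplication by $p_0$ adds 1. The result is (1). ∎

### 3.1 Convergence of the Covariances

By Lemma 1, $F_r$ acts on covariances through the map $T_r(V)=H_r(V^{-1})^{-1}$. Let $T=T_1\circ T_2$ and $H=H_1\circ H_2$.

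**Theorem 1** *For some $V^*\in\mathcal S$, we have $T^k(V)\to V^*$ for every $V\in\mathcal S$.*

If the TDA starts in $\mathcal G$, the covariances of $q_1^{(k)}$ at even and at odd times form two trajectories of $T$. The whole sequence therefore converges to $V^*$. Exchanging the indices gives the corresponding statement for $q_2^{(k)}$.

#### 3.1.1 A Preliminary Lemma

**Lemma 2** *On the diagonal matrices $D\ge0$, we have $I\le H(D)\le\delta(\Sigma_1^{-1})$, and every iterate $H^k$ is nondecreasing and concave.*

*Proof:* The lower bound was noted after (1), and the upper bound comes from taking $z=e_i$. Each entry of $H_r$ is an infimum of nondecreasing affine functions of $D$, so it is nondecreasing and concave. A composition of nondecreasing concave maps is again nondecreasing and concave. ∎

#### 3.1.2 Proof of Theorem 1

*Proof:* Let $L_k=H^k(0)$. Applying $H^k$ to $0\le L_1$ gives $L_k\le L_{k+1}$. The sequence is bounded, so it converges to some $L\ge L_1\ge I$.

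Given $D\in\mathcal S$, choose $t\ge1$ with $D/t\le L_1$. By monotonicity, and then by concavity on the segment from $0$ to $D$,

$$L_{k+1}=H^k(L_1)\ \ge\ H^k(D/t)\ \ge\ \Big(1-\frac1t\Big)L_k+\frac1t\,H^k(D).$$

Rearranging, and using $H^k(D)\ge H^k(0)$, we obtain

$$L_k\ \le\ H^k(D)\ \le\ L_k+t\,(L_{k+1}-L_k).\tag{2}$$

Both bounds tend to $L$. Hence $T^k(V)=H^k(V^{-1})^{-1}\to L^{-1}$ for every $V\in\mathcal S$. ∎

### 3.2 The Mean at the Fixed Point

Let $q_1,q_2\in\mathcal G$ have precisions $D_1,D_2\ge I$, and put

$$b=\alpha\left(\frac{q_1q_2}{p_0}\right),\qquad b_1=\alpha\left(\frac{p_1^*q_2}{p_0}\right),\qquad b_2=\alpha\left(\frac{q_1p_2^*}{p_0}\right).$$

These are Gaussian densities, with positive definite precisions $D_1+D_2-I$, $J_1+D_2$, and $J_2+D_1$.

**Lemma 3** *If three of the densities $f,b,b_1,b_2$ have mean $m$, so does the fourth.*

*Proof:* The products $fb$ and $b_1b_2$ are proportional, so

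$$\nabla\log f+\nabla\log b=\nabla\log b_1+\nabla\log b_2.$$

Each of these gradients vanishes at the mean of its density and nowhere else. ∎

Call $(q_1,q_2)\in\mathcal G^2$ a *fixed pair* if $q_1=F_1q_2$ and $q_2=F_2q_1$. By Lemma 1, such a pair has $D_1,D_2\ge I$. By the definition of $F_r$, its two equations are equivalent to

$$b=\pi b_1=\pi b_2.\tag{3}$$

**Theorem 2** *Every fixed pair satisfies $\alpha(q_1q_2/p_0)\sim N\big(\mu,(D_1+D_2-I)^{-1}\big)$.*

*Proof:* By (3), the densities $b,b_1,b_2$ have a common mean. By Lemma 3, it is the mean $\mu$ of $f$. The precision of $b$ was given above. ∎

In [8], this theorem is stated for the unique fixed points of $F_1\circ F_2$ and $F_2\circ F_1$, which are said to exist under unspecified conditions. The next result shows that no conditions are needed.

**Proposition 1** *Each of $F_1\circ F_2$ and $F_2\circ F_1$ has exactly one fixed point in $\mathcal G$, and these two densities form a fixed pair.*

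*Proof:* The fixed points of the two compositions are, respectively, the first and second members of fixed pairs. So it suffices to show that there is exactly one fixed pair.

The concave map $H$ is continuous on the open orthant $\mathcal S$, and all its trajectories tend to $L$. Thus $L$ is its unique fixed point, and the equations $D_1=H_1(D_2)$, $D_2=H_2(D_1)$ have the unique solution $D_1^*=L$, $D_2^*=H_2(L)$.

Give $q_1,q_2$ these precisions and arbitrary means $m_1,m_2$. The covariances in (3) then agree, so the pair is fixed exactly when $b,b_1,b_2$ have a common mean. By Lemma 3, this happens exactly when $b_1$ and $b_2$ both have mean $\mu$, that is, when

$$\Sigma_1^{-1}\mu_1+D_2^*m_2=(J_1+D_2^*)\mu,\qquad \Sigma_2^{-1}\mu_2+D_1^*m_1=(J_2+D_1^*)\mu.$$

These equations have exactly one solution $(m_1,m_2)$. ∎

## 4 Discussion and an Example

Both theorems of [8] are now proved. That paper also remarks that the mean iterates converge under technical conditions, without stating the conditions or giving a proof. For completeness, we derive the usual spectral condition (compare [3, 9]) and show that some condition is needed.

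For $g\sim N(m,D^{-1})$ in $\mathcal G$, put $h=Dm$. These vectors add and subtract just as precisions do, so $F_r$ sends $h$ to

$$C_r(D)\,(\Sigma_r^{-1}\mu_r+h)-h,\qquad\text{where } C_r(D)=\delta\big((J_r+D)^{-1}\big)^{-1}(J_r+D)^{-1}.$$

Along a trajectory of $F_1\circ F_2$, we therefore have $h_{k+1}=B_kh_k+c_k$. By Theorem 1, the coefficients tend to their values $B,c$ at the fixed point, where

$$B=\big(C_1(D_2^*)-I\big)\big(C_2(D_1^*)-I\big).$$

Let $h^*=Bh^*+c$ be the vector belonging to the fixed point. Suppose that the spectral radius of $B$ is less than 1, and choose a vector norm whose operator norm satisfies $\|B\|<\theta<1$. For large $k$,

$$\|h_{k+1}-h^*\|\le\theta\|h_k-h^*\|+\|(B_k-B)h^*+c_k-c\|.$$

The last term tends to zero, so $h_k\to h^*$. This applies to the even and odd subsequences of $q_1^{(k)}$, and $q_2^{(k+1)}=F_2q_1^{(k)}$ then converges as well. Under the spectral condition, the TDA thus converges to the fixed pair from every initialization in $\mathcal G$.

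The condition can fail. Let $n=3$, let $u=(1,1,1)^{\mathsf T}$ and $P=uu^{\mathsf T}/3$, and take

$$J_1=45(I-P),\qquad J_2=18P,\qquad\mu_1=\mu_2=0.$$

This instance arises when $y_r=J_r^{1/2}x+w_r$, with independent standard Gaussian noises $w_r$, and both observations are zero. The matrices

$$(J_1+3I)^{-1}=\frac P3+\frac{I-P}{48},\qquad (J_2+6I)^{-1}=\frac P{24}+\frac{I-P}6$$

have all diagonal entries equal to $1/8$. Hence $H_1(3I)=(8-3+1)I=6I$ and $H_2(6I)=(8-6+1)I=3I$. It follows that $D_1^*=6I$, $D_2^*=3I$, and

$$Bu=\Big(\frac83-1\Big)\Big(\frac8{24}-1\Big)u=-\frac{10}9\,u.$$

If $q_1^{(0)}\sim N(u,I/6)$, then $q_1^{(2k)}$ has mean $(-10/9)^ku$, which diverges. Watanabe [11] exhibits a similar instability for pairwise Gaussian models. Thus the covariances always converge and the fixed point always has the correct mean, but convergence of the mean iterates requires an additional hypothesis.

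## References

[1] C. Berrou, A. Glavieux, and P. Thitimajshima, "Near Shannon limit error-correcting coding and decoding: Turbo-codes," in *Proc. Int. Conf. Commun.*, 1993, pp. 1064–1070.

[2] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[3] J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, "Convergence analysis of distributed inference with vector-valued Gaussian belief propagation," arXiv:1611.02010.

[4] J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, "Convergence analysis of the information matrix in Gaussian belief propagation," arXiv:1704.03969.

[5] Y. Du, "Fixed points of increasing operators in ordered Banach spaces and applications," *Applicable Analysis*, vol. 38, 1990.

[6] A. K. Fletcher, M. Sahraee-Ardakan, S. Rangan, and P. Schniter, "Expectation consistent approximate inference: Generalizations and convergence," arXiv:1602.07795.

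[7] T. Piotrowski and R. L. G. Cavalcante, "The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists: Implications to wireless systems," arXiv:2110.11055.

[8] P. Rusmevichientong and B. Van Roy, "An analysis of turbo decoding with Gaussian densities," in *Advances in Neural Information Processing Systems 12*, 1999.

[9] P. Rusmevichientong and B. Van Roy, "An analysis of belief propagation on the turbo decoding graph with Gaussian densities," *IEEE Trans. Inform. Theory*, vol. 47, 2001. (Cited from memory; no result from it is used here.)

[10] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky, "Tree-based reparameterization framework for analysis of sum-product and related algorithms," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[11] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points," arXiv:2611.29381.

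[12] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Computation*, vol. 13, 2001.

[13] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE Journal on Selected Areas in Commun.*, vol. 13, 1995.
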